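# The Radius Certifiable by Smoothing after Linear Projection: A Characterization for Every Finite Dataset up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can lose a factor of $\sqrt d$ against $\ell_\infty$ attacks on $d$-dimensional inputs, and linear dimension reduction is a common proposal for avoiding this loss on real data. This work determines how much such reductions can achieve. We consider every scheme that applies a possibly random linear map and adds noise with an arbitrary density. Certificates must hold for every base classifier that sees the map and the noisy output.

For any $N$ labeled points and any $2\le q\le\infty$, we prove that the best $\ell_q$ radius lies between $c\,\omega/\sqrt{\log N}$ and $C\omega$. Here $\omega$ is an explicit statistic of the data, and the constants depend only on the confidence levels. For one round of smoothing, and Neyman–Pearson certificates that keep the confidence bounded away from $1/2$, $\omega$ is the best margin in a diagonally weighted Euclidean norm. Both ends of the range occur in this case. For any number of adaptive rounds, and total variation certificates with a small constant tolerance, $\omega$ is the least $\ell_q$-norm of the pixel standard deviations of a label-balanced distribution on the data.

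In both settings and for every threat norm, Gaussian smoothing after a random linear map into $O(\log N)$ dimensions (adaptive in the second setting) comes within a factor $O(\log N)$ of the best scheme. None of these factors involves the input dimension.

## 1 Introduction

Randomized smoothing turns an arbitrary classifier into a provably robust one by voting over noisy copies of the input (Lecuyer et al., 2019; Cohen et al., 2019). Its main weakness concerns $\ell_q$ attacks with $q>2$. To certify a radius $\epsilon$, the noise on a typical pixel must have magnitude of order $\epsilon d^{1/2-1/q}$ (Blum et al., 2020).

This obstruction makes no reference to the data, and natural images have low-dimensional structure. Several defenses therefore reduce the dimension before adding noise. Pfrommer et al. (2023) smooth in a principal subspace and certify a cylinder around the input. Awasthi et al. (2020) search for projections with a small $\infty\to2$ operator norm. Lyu et al. (2024) use a first noisy view of the input to choose a pixel mask for a second view.

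These methods raise two questions. Given a dataset, what is the largest radius that any combination of projection, noise distribution and base classifier can certify? And how much is lost by using Gaussian noise in a low-dimensional projected space? We answer both up to logarithmic factors, for the certificates defined in Section 2.

For adaptive schemes and $\ell_\infty$ attacks, the answer has a simple description. Choose a distribution on the data in which no label has a majority, so that the largest standard deviation of a pixel is as small as possible. That standard deviation governs the certifiable radius. It can be far below the margin, because a pixel that differs greatly on only a few images has a small standard deviation.

### 1.1 Contributions

We study linear maps followed by noise with a density. One-round schemes may use Neyman–Pearson certificates at any fixed confidence levels above $1/2$. Adaptive schemes with arbitrary noise must use total variation certificates with a small constant tolerance.

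1. For every $N$-point dataset and every $2\le q\le\infty$, we give explicit formulas for the best one-round and adaptive $\ell_q$ radii, each accurate to a factor $O(\sqrt{\log N})$ (Theorem 1). For one round, this factor cannot be improved (Proposition 5).
2. For every threat norm, we show that Gaussian smoothing of $O(\log N)$ random linear measurements attains the best radius up to a factor $O(\log N)$ (Theorem 2).
3. For Gaussian schemes certified by the usual composition formula, we prove the adaptive upper bound with constant $\sqrt\pi$ at every confidence level (Proposition 3).

### 1.2 Related works

**Robustification via dimensionality reduction.** Our starting point is the architecture of Pfrommer et al. (2023), who lower-bound the volume of its certified region and compare principal components with a fixed random subspace. Awasthi et al. (2020) certify the $\infty\to2$ norm of a given projection through the semidefinite program behind Grothendieck's inequality. Lyu et al. (2024) prove that adaptive Gaussian steps compose. Niazi et al. (2026) place noise in local principal subspaces to address semantic perturbations. Each of these works analyzes a particular family of schemes.

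**Limits of randomized smoothing.** Blum et al. (2020) and Kumar et al. (2020) bound the certified radius in terms of the noise magnitude. Large noise need not prevent classification, so these bounds do not determine what is possible on a given dataset. Yang et al. (2020) treat arbitrary families of smoothing distributions, but require all distant pairs of points in $\mathbb R^d$ to be distinguishable. We know of no earlier two-sided estimate that holds for each dataset and ranges over all projections and noise densities.

**Tools.** The passage from positive definite functions to linear maps through the factorization theorem of Nikishin (1970) follows Aharoni et al. (1985). Andoni et al. (2018) used it to relate sketching and embedding of norms. Lemma 1 is a form of Maurey's (1974) extension of Grothendieck's theorem, and Lemma 2 is Nikishin's exhaustion argument. We include proofs of both. Our treatment of adaptivity uses Hellinger processes (Jacod and Shiryaev, 2003).

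Our adaptive classifier is a sequential design in the sense of Chernoff (1959). For Boolean data with distinct labels, the square of our adaptive statistic is comparable to the splitting parameter of exact learning. That parameter controls classical and quantum query complexity (Bshouty et al., 1996; Servedio and Gortler, 2004). The main new steps here are Propositions 1 and 2, which extract a single random direction from a smoothing certificate.

### 1.3 Notation

A *dataset* is a set $S\subset\mathbb R^d$ of $N<\infty$ points with labels $y(x)$, not all equal. A *cross pair* consists of two points with different labels. The threat norm is $\|\cdot\|$, and the *margin* $\gamma(S)$ is half the least distance within a cross pair.

A probability distribution $\mu$ on $S$ is *balanced* if each label has mass at most $1/2$. We write $\operatorname{sd}(\mu)\in\mathbb R^d$ for its vector of coordinatewise standard deviations.

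The total variation distance is $\operatorname{TV}$, and the Hellinger affinity is $\operatorname{Aff}(P,Q)=\int\sqrt{dP\,dQ}$. They satisfy $\operatorname{TV}\le\sqrt{1-\operatorname{Aff}^2}$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ depend only on the levels $\alpha,\beta,\tau$ introduced below.

## 2 Classifier architecture

**Linear schemes.** We use one model for fixed, random and adaptive projections.

**Definition 1.** A *linear scheme* with $T$ rounds first draws a seed $\theta$ independently of the input $x$. In round $t$ it chooses a matrix $A_t\in\mathbb R^{p_t\times d}$ and a probability density $\nu_t$ on $\mathbb R^{p_t}$, as measurable functions of $(\theta,z_1,\dots,z_{t-1})$. It then observes
$$z_t=A_tx+n_t,$$
where $n_t$ is a fresh sample from $\nu_t$. The *transcript* is $Z=(\theta,z_1,\dots,z_T)$. Its law is $K_x$, with expectation $\mathbb E_x$. A base classifier $f$ maps transcripts to labels, and the smoothed classifier returns the most probable value of $f(Z)$.

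The scheme is *Gaussian* if every $\nu_t$ is standard normal. Its *dimension* is $\sum_tp_t$.

Vanilla smoothing has $T=1$ and $A_1=I/\sigma$. Projected randomized smoothing has $A_1=U^\top/\sigma$, where $U$ has orthonormal columns. The masking defense of Lyu et al. (2024) has two rounds with diagonal matrices. Any reconstruction, clipping or denoising performed after the noise is part of $f$.

**Certificates.** A smoothing certificate uses the confidence at $x$ and nothing else about the base classifier.

**Definition 2.** Let $0<\alpha<\beta<1/2$ and $\tau>0$. A scheme and base classifier have *error $\alpha$* if $K_x(f\ne y(x))\le\alpha$ for every $x\in S$.

- They have an *$(\alpha,\beta)$-certificate of radius $\epsilon$* if they have error $\alpha$ and
$$\mathbb E_x\phi\le\alpha\quad\Longrightarrow\quad\mathbb E_{x+\delta}\,\phi\le\beta\tag{1}$$
for all $x\in S$, all $\|\delta\|\le\epsilon$ and all measurable $\phi$ with values in $[0,1]$.
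- The scheme is *$\tau$-stable at radius $\epsilon$* if $\operatorname{TV}(K_x,K_{x+\delta})\le\tau$ for all $x\in S$ and $\|\delta\|\le\epsilon$.

Let $R_1(S)$ be the supremum of the radii of $(\alpha,\beta)$-certificates of one-round schemes. Let $R_{\rm ad}(S)$ be the supremum of the radii at which a scheme with error $\alpha$, and any number of rounds, is $\tau$-stable.

Condition (1) is the Neyman–Pearson certificate with slack $1/2-\beta$. For Gaussian smoothing, this slack changes the radius by a constant factor. Stability is the condition studied by Blum et al. (2020), and it implies (1) when $\alpha+\tau\le\beta$. Both conditions are imposed only at data points. To study a scheme that certifies part of a dataset, one takes $S$ to be that part.

## 3 Robustness certificates

Section 3.1 reduces a certificate to one random direction. Section 3.2 uses this to characterize the $\ell_q$ radius, and Section 3.3 treats arbitrary norms. Sections 3.4 and 3.5 discuss dimension, runtime and limitations. The proofs are in Appendix A.

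### 3.1 Extracting a direction from a certificate

**Definition 3.** A random vector $\xi\in\mathbb R^d$ is *$\rho$-tame* if
$$\Pr\big(|\langle\xi,\delta\rangle|>s\big)\le\frac{\|\delta\|}{\rho s}\qquad\text{for all }\delta\in\mathbb R^d,\ s>0.$$
Its *separation* of a vector $v$ is $D_\xi(v)=\mathbb E[1-\cos\langle\xi,v\rangle]$.

A perturbation much smaller than $\rho$ rarely changes a tame measurement by much. The next two propositions show that a certificate supplies a tame measurement that still separates the data.

**Proposition 1.** *Fix any threat norm. If a one-round scheme has an $(\alpha,\beta)$-certificate of radius $\epsilon>0$, then there is a $c\epsilon$-tame $\xi$ with $D_\xi(x-x')\ge c$ for every cross pair.*

An adaptive scheme need not have one such direction for all pairs. It does have one for each balanced distribution.

**Proposition 2.** *Fix any threat norm, and suppose that*
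$$0<\tau\le(1-2\alpha)^3/2000.\tag{2}$$
*Let a scheme with any number of rounds have error $\alpha$ and be $\tau$-stable at radius $\epsilon>0$. Then for every balanced $\mu$ there is a $c\epsilon$-tame $\xi$ with $\mathbb E D_\xi(X-X')\ge c$, where $X,X'$ are independent samples from $\mu$.*

The difficulty is that the scheme can tailor its measurements to the point it is reading. We run it on three random inputs and stop just before any two become distinguishable. By symmetry, the measurements chosen on the first input often separate the other two.

### 3.2 Characterizing the certifiable radius

Let the threat norm be $\ell_q$ with $2\le q\le\infty$. Define
$$W_q=\{w\in[0,\infty)^d:\|w\|_{(q/2)^*}\le1\},\qquad |v|_w^2=\sum_iw_iv_i^2,$$
where $(q/2)^*$ is the exponent conjugate to $q/2$. Then $\|v\|_q=\max_{w\in W_q}|v|_w$.

**Definition 4.** The *weighted margin* and the *spread* of $S$ are
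$$\omega_1(S)=\frac12\max_{w\in W_q}\ \min_{\text{cross pairs}}|x-x'|_w,\qquad \omega_{\rm ad}(S)=\min_{\mu\text{ balanced}}\|\operatorname{sd}(\mu)\|_q.$$

These second-moment quantities arise because a tame direction is insensitive even to perturbations that are small only in mean square.

**Lemma 1.** *Let $\xi$ be $\rho$-tame for the $\ell_q$-norm. If $V$ is a random vector with $\mathbb EV_i^2\le s_i^2$ for every $i$, then*
$$\mathbb E D_\xi(V)\le20\sqrt{\|s\|_q/\rho}.$$

We can now state the main result.

**Theorem 1.** *Let $S\subset\mathbb R^d$ be any dataset of $N$ points, and let the threat norm be $\ell_q$ with $2\le q\le\infty$.*

*(a) For all $0<\alpha<\beta<1/2$,*
$$\frac{c\,\omega_1(S)}{\sqrt{\log N}}\le R_1(S)\le C\,\omega_1(S).$$

*(b) For all $0<\alpha<1/2$ and all $\tau$ satisfying (2),*
$$\frac{c\,\omega_{\rm ad}(S)}{\sqrt{\log N}}\le R_{\rm ad}(S)\le C\,\omega_{\rm ad}(S).$$

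*Each lower bound is attained by a Gaussian scheme of dimension at most $C\log N$. It is also attained by a Gaussian scheme with diagonal matrices, using one round in (a) and at most $C\log N$ rounds in (b).*

Within these models, therefore, no choice of basis, subspace or noise density improves on pixel masks with Gaussian noise by more than $O(\sqrt{\log N})$.

The constants in the general upper bounds are large. For the usual Gaussian certificates, a direct argument gives a small constant and does not need (2).

**Proposition 3.** *Let $2\le q\le\infty$. Suppose that a Gaussian scheme satisfies $\sum_t\|A_t\delta\|_2^2\le\|\delta\|_q^2/\sigma^2$ for every $\delta$ and every transcript. If it has error $\alpha<1/2$, then*
$$\sigma\,\Phi^{-1}(1-\alpha)\le\sqrt\pi\,\omega_{\rm ad}(S).$$

The left side is the radius given by the formulas of Cohen et al. (2019) and Lyu et al. (2024) for class probabilities $1-\alpha$ and $\alpha$. For a fixed projection and the largest admissible $\sigma$, it is the $\ell_q$ inradius of the corresponding cylinder of Pfrommer et al. (2023).

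### 3.3 Projected smoothing under arbitrary norms

Propositions 1 and 2 hold for every norm, and a tame direction can itself serve as a one-dimensional projection.

**Theorem 2.** *Let $S$ be any dataset of $N$ points, and fix any threat norm.*

*(a) For all $0<\alpha<\beta<1/2$, some one-round Gaussian scheme of dimension at most $C\log N$ has an $(\alpha,\beta)$-certificate of radius $cR_1(S)/\log N$.*

*(b) For all $0<\alpha<1/2$ and all $\tau$ satisfying (2), some Gaussian scheme of dimension at most $C\log N$ has error $\alpha$ and is $\tau$-stable at radius $cR_{\rm ad}(S)/\log N$.*

Gaussian smoothing in a projected space is thus universal among linear schemes, up to a logarithm. The projection differs from a principal component projection in two ways. Its rows need not be orthonormal, and it is redrawn with every noise sample.

For one round, the same argument gives a formula valid for every norm. Define
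$$m(S)=\sup_\xi\ \min_{\text{cross pairs}}\big(\mathbb E|\langle\xi,x-x'\rangle|^{1/2}\big)^2,$$
where $\xi$ ranges over random vectors satisfying $\mathbb E|\langle\xi,\delta\rangle|^{1/2}\le\|\delta\|^{1/2}$ for all $\delta$. This is the largest class separation that survives a linear contraction into $L_{1/2}$.

**Corollary 1.** *For every threat norm and all $0<\alpha<\beta<1/2$,*
$$c\,m(S)/\log N\le R_1(S)\le C\,m(S).$$

### 3.4 Dependence on dimension

We return to $\ell_q$ with $2\le q\le\infty$. Linear dimension and intrinsic dimension play different roles. Linear dimension controls the gap between our statistics and the margin, through a change-of-density estimate of the type proved by Lewis (1978).

**Proposition 4.** *If $S$ lies in an affine subspace of dimension $r$, then*
$$r^{1/q-1/2}\,\gamma(S)\le\omega_1(S)\le\omega_{\rm ad}(S)\le\gamma(S).$$

Intrinsic dimension controls the gap in Theorem 1. For an infinite labeled set, define each statistic as its infimum over the finite datasets contained in that set.

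**Corollary 2.** *Let $S$ be a possibly infinite labeled set, let $\omega>0$ be either of its statistics, and let $k\ge1$ and $B\ge2\omega$. Suppose that for every $0<r\le\omega$, there is a subset of at most $(B/r)^k$ points such that each point of $S$ is within distance $r$ of a member with the same label. Then the corresponding part of Theorem 1 holds with $k\log(kB/\omega)$ in place of $\log N$.*

### 3.5 Runtime and limitations

The squared weighted margin is the value of a convex program with $O(d)$ variables and $O(N^2+d)$ constraints. For $q=\infty$ this is a linear program. We give no efficient algorithm for the spread, although any balanced distribution certifies an upper bound on it. Our schemes depend on $S$, and we make no claim about learning them from samples.

Three quantitative questions remain unresolved here. We do not know whether (2) can be relaxed to $\alpha+\tau<1/2$ for adaptive schemes with arbitrary noise. We prove that the factor $\sqrt{\log N}$ is necessary only in Theorem 1(a). We also do not show that the factor $\log N$ in Theorem 2 is optimal.

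The model excludes nonlinear encoders applied before the noise, and noise parameters computed from the clean input (Eiras et al., 2022). It also excludes certificates that hide the linear map from the base classifier or use further information about that classifier (Li et al., 2022).

## 4 Examples

### 4.1 A small object in an unknown position

Give the origin one label and the basis vectors $e_1,\dots,e_d$ another. The margin is $1/2$. Put mass $1/2$ on the origin and spread the rest uniformly. Every pixel then has variance at most $1/(2d)$, so Theorem 1 bounds both radii by $Cd^{1/q-1/2}$.

Joining consecutive basis vectors by segments turns the second class into a curve and leaves a margin of at least $1/4$. Low intrinsic dimension alone therefore does not help a linear scheme reach the margin. By contrast, Gaussian smoothing after the nonlinear encoder $x\mapsto\|x\|_q$ certifies a constant radius.

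### 4.2 The value of adaptivity

Let $q=\infty$ and $d=n+2^n$. For each address $a\in\{0,1\}^n$, include $(a,0)$ with label $0$ and $(a,e_a)$ with label $1$. Some pixel $e_a$ has weight at most $2^{-n}$, so $\omega_1\le2^{-n/2}/2$.

On the other hand, $\omega_{\rm ad}\ge1/(4\sqrt n)$. Indeed, suppose that all address bits have variance at most $1/(16n)$ under a balanced distribution. Each bit differs from its majority value with probability at most $1/(8n)$, so one address $a$ has probability at least $7/8$. Pixel $e_a$ then equals $1$ with probability between $3/8$ and $1/2$, and its variance exceeds $1/16$.

Since $N=2^{n+1}$, Theorem 1 gives $R_{\rm ad}\ge c/\log d$. Every one-round scheme, with any noise density, has radius at most $C/\sqrt d$.

### 4.3 Both ends of the range occur

Label $\{-1,1\}^d$ by the first coordinate. Both statistics equal $1$, and reading that coordinate with Gaussian noise certifies a constant radius. The upper bounds in Theorem 1 are therefore attained up to constants for arbitrarily large $N$. Error-correcting codes attain the other end for one round.

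**Proposition 5.** *Fix $0<\alpha<\beta<1/2$. For all sufficiently large $d$, there is a dataset $S\subset\{-1,1\}^d$ with $N\ge2^{0.18d}$ such that $R_1(S)\le C\omega_1(S)/\sqrt{\log N}$ for every $2\le q\le\infty$.*

## 5 Conclusion

For the certificates of Definition 2, with (2) assumed in the adaptive case, the $\ell_q$ radius available to linear smoothing for $q\ge2$ is determined up to $O(\sqrt{\log N})$ by coordinatewise second moments of the data. Under any norm, Gaussian smoothing after a random map into $O(\log N)$ dimensions is within $O(\log N)$ of the best linear scheme. When the spread is far below the margin, closing the gap requires leaving this model, for example through nonlinear encoders or richer certificates.

## A Supplementary material for Section 3

We use Bochner's theorem in the following form. A continuous, real, positive definite function on $\mathbb R^d$ that equals $1$ at the origin is the characteristic function of a symmetric random vector.

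### A.1 Splitting a random frequency

**Lemma 2.** *Let $\Xi$ be a random vector, and let $\epsilon,L>0$. There are a Borel set $\Omega\subset\mathbb R^d$ and a random vector $\Delta$ with $\|\Delta\|\le\epsilon$ such that:*

1. *$\xi=\Xi\,\mathbf 1\{\Xi\in\Omega\}$ is $(\epsilon/L)$-tame.*
2. *The characteristic function of $\Delta$ satisfies $|\widehat\Delta(u)|\le1/L$ for all $u\notin\Omega$.*
3. *If $D_\Xi(\delta)\le h$ for all $\|\delta\|\le\epsilon$, then $D_\xi(v)\ge D_\Xi(v)-2h-2/L$ for all $v$.*

*Proof.* Let $P$ be the law of $\Xi$. Call a Borel set $B$ *bad* if $P(B)>0$ and there is a $\delta$ with $\|\delta\|\le\epsilon$ such that $|\langle u,\delta\rangle|>L/P(B)$ throughout $B$. Take a maximal disjoint family of bad sets $B_j$, with witnesses $\delta_j$. The family is countable. Let $\Omega$ be the complement of its union.

If $\|\delta\|=\epsilon$, the set $\{u\in\Omega:|\langle u,\delta\rangle|>s\}$ has measure at most $L/s$. Otherwise it would be bad, contradicting maximality. Scaling $\delta$ gives claim 1.

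Let $\Delta=\sum_jU_jP(B_j)\delta_j$, where the $U_j$ are independent and uniform on $[-1,1]$. Then $\|\Delta\|\le\epsilon$. For $u\in B_j$, the product defining $\widehat\Delta(u)$ has a factor $\sin(t)/t$ with $|t|>L$. This gives claim 2.

For claim 3, take $\Delta$ independent of $\Xi$. Then
$$1-h\le\mathbb E\cos\langle\Xi,\Delta\rangle\le P(\Omega)+1/L.$$
The claim follows because $D_\Xi(v)-D_\xi(v)\le2P(\Omega^c)$. ∎

### A.2 Proof of Proposition 1

Let $k_u(\theta,z)=\nu_1(z-A_1u)$. This is the density of $K_u$ with respect to the law of $\theta$ times Lebesgue measure. Add a variable $s>0$ with Lebesgue measure, and consider the unit vectors
$$\chi_u(\theta,z,s)=\mathbf 1\{s<k_u(\theta,z)\}$$
in the resulting space $L_2$. The inner product $\langle\chi_u,\chi_{u'}\rangle=\int\min(k_u,k_{u'})$ depends only on $u-u'$. It is continuous because translation is continuous in $L_1$. Bochner's theorem gives a random vector $\Xi$ with
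$$\langle\chi_u,\chi_{u'}\rangle=\mathbb Ee^{i\langle\Xi,u-u'\rangle}.\tag{3}$$

Set $\eta=1-2\beta$ and $M=1/(\alpha\eta)$. For $x\in S$, let $E_x=\{f=y(x)\}$ and
$$h_x=\mathbf 1_{E_x}\mathbf 1\{s<Mk_x\},$$
so that $\|h_x\|_{L_2}^2\le M$. We claim that for every cross pair and every $\|\delta\|\le\epsilon$,
$$\langle h_x,\chi_{x+\delta}\rangle\ge\tfrac12,\qquad\langle h_x,\chi_{x'+\delta}\rangle\le\beta.\tag{4}$$

The second inner product is at most $K_{x'+\delta}(E_x)$. This is at most $\beta$ by (1), since $K_{x'}(E_x)\le\alpha$.

For the first, let $F=E_x^c\cup\{k_{x+\delta}>Mk_x\}$. Then $K_x(F)\le\alpha+1/M=\alpha(1+\eta)$. Applying (1) to $\mathbf 1_F/(1+\eta)$ gives
$$K_{x+\delta}(F)\le\beta(1+\eta)\le\beta+\eta/2=\tfrac12.$$
Hence $\langle h_x,\chi_{x+\delta}\rangle=\int_{E_x}\min(k_{x+\delta},Mk_x)\ge K_{x+\delta}(F^c)\ge1/2$. This proves (4).

Apply Lemma 2 to $\Xi$ with $L^2=32M/\eta^2$. Subtract the inequalities in (4), average over $\delta=\Delta$, and apply Cauchy–Schwarz and (3):
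$$\begin{aligned}
\frac{\eta^2}4&\le M\,\big\|\mathbb E(\chi_{x+\Delta}-\chi_{x'+\Delta})\big\|_{L_2}^2\\
&=2M\,\mathbb E\Big[|\widehat\Delta(\Xi)|^2\big(1-\cos\langle\Xi,x-x'\rangle\big)\Big]\\
&\le2M\big(D_\xi(x-x')+2/L^2\big).
\end{aligned}$$
Thus $D_\xi(x-x')\ge\eta^2/(16M)$. The vector $\xi$ is $(\epsilon/L)$-tame and does not depend on the pair. ∎

### A.3 Proof of Proposition 2

Let $\mathcal F_t$ be generated by $(\theta,z_1,\dots,z_t)$, and define
$$a_t(v)=\int\sqrt{\nu_t(z)\,\nu_t(z-A_tv)}\,dz,\qquad\Lambda_t(v)=\prod_{s\le t}a_s(v).$$
These quantities lie in $[0,1]$ and are $\mathcal F_{t-1}$-measurable. For each transcript, $a_t$ is an autocorrelation. It is therefore even, continuous and positive definite, and so is $\Lambda_t$.

For inputs $x$ and $x+v$, define $K_x$-almost surely
$$L_t=\prod_{s\le t}\frac{\nu_s(z_s-A_s(x+v))}{\nu_s(z_s-A_sx)},\qquad M_t=\frac{\sqrt{L_t}}{\Lambda_t(v)},$$
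with $0/0=0$. Under $K_x$, the square root of the $s$th likelihood factor has conditional mean $a_s(v)$. In particular, it vanishes almost surely when $a_s(v)=0$. It follows that $\sqrt{L_t}=M_t\Lambda_t(v)$ and $\mathbb E_xM_t\le1$. Moreover, $M_t$ is a martingale of mean one when stopped before any round with $a_t(v)=0$.

**Step 1: perturbations are not separated.** Let $x\in S$ and $v=\delta$ with $\|\delta\|\le\epsilon$. By Cauchy–Schwarz,
$$1-\tau\le\mathbb E_x\min(L_T,1)\le\mathbb E_xL_T^{1/4}=\mathbb E_x\sqrt{M_T\Lambda_T(\delta)}\le\sqrt{\mathbb E_x\Lambda_T(\delta)}.$$
Therefore
$$\mathbb E_x[1-\Lambda_T(\delta)]\le2\tau.\tag{5}$$

**Step 2: a run on one input separates two others.** Put $g=1-2\alpha$, $b=2g/9$ and $\lambda=\sqrt{1-b^2}$. Fix $x_1,x_2,x_3\in S$. Let $J$ be the first $t$ at which $\Lambda_t(x_j-x_k)<\lambda$ for some $j\ne k$. Set $J=T+1$ if there is no such $t$.

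Since $\Lambda_t$ is known before round $t$, the time $J-1$ is a stopping time. On $\mathcal F_{J-1}$, the affinity between $K_{x_j}$ and $K_{x_k}$ is
$$\mathbb E_{x_j}\sqrt{L_{J-1}}=\mathbb E_{x_j}\big[M_{J-1}\Lambda_{J-1}(x_k-x_j)\big]\ge\lambda.$$
The three laws thus differ by at most $b$ on every event in $\mathcal F_{J-1}$.

Let $B_j$ be the event that $J\le T$ and that the pair of indices not containing $j$ falls below $\lambda$ at time $J$. These events lie in $\mathcal F_{J-1}$, and their union is $\{J\le T\}$.

Suppose that the three labels are not all equal, and choose $k$ with $y(x_k)\ne y(x_1)$. The event $\{J=T+1,\ f=y(x_1)\}$ lies in $\mathcal F_{J-1}$. Its probability is at most $\alpha$ under $K_{x_k}$, and hence at most $\alpha+b$ under $K_{x_1}$. Since the error at $x_1$ is at most $\alpha$, we obtain $K_{x_1}(J\le T)\ge g-b$. Consequently,
$$\sum_{j=1}^3K_{x_j}(B_j)\ge\sum_{j=1}^3K_{x_1}(B_j)-2b\ge g-3b=g/3.$$

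Now draw $x_1,x_2,x_3$ independently from $\mu$. Because $\mu$ is balanced, their labels all agree with probability at most $1/4$. By symmetry, the expected value of $K_{x_1}(B_1)$ is at least $g/12$. On $B_1$ we have
$$1-\Lambda_T(x_2-x_3)\ge1-\lambda\ge b^2/2=2g^2/81.$$
Some fixed $x_1\in S$ therefore satisfies
$$\mathbb E_{X,X'\sim\mu}\,\mathbb E_{x_1}[1-\Lambda_T(X-X')]\ge g^3/486.\tag{6}$$

**Step 3: extracting the direction.** The function $v\mapsto\mathbb E_{x_1}\Lambda_T(v)$ is continuous and positive definite. By Bochner's theorem, it equals $1-D_\Xi(v)$ for some $\Xi$. Lemma 2, together with (5), (6) and (2), gives an $(\epsilon/L)$-tame $\xi$ with
$$\mathbb ED_\xi(X-X')\ge\frac{g^3}{486}-4\tau-\frac2L\ge\frac{g^3}{486}-\frac{g^3}{500}-\frac2L.$$
For $L=10^5/g^3$, the right side is at least $10^{-5}g^3$. ∎

### A.4 Proof of Lemma 1 and the upper bounds in Theorem 1

*Proof of Lemma 1.* We may take $s_i\ge0$. All random vectors below are independent of $\xi$. Tameness gives
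$$\mathbb E|\langle\xi,\delta\rangle|^{1/2}\le\int_0^\infty\min\Big(1,\frac{\|\delta\|}{\rho t^2}\Big)dt=2\sqrt{\|\delta\|/\rho}.\tag{7}$$
On the box $\prod_i[-s_i,s_i]$, this is at most $M=2\sqrt{\|s\|_q/\rho}$.

Let $H$ be the supremum of $\mathbb E(\xi^\top\Sigma\xi)^{1/4}$ over positive semidefinite $\Sigma$ with $\Sigma_{ii}\le s_i^2$. Since $(\xi^\top\Sigma\xi)^{1/4}\le\sum_i|s_i\xi_i|^{1/2}$, we have $H\le dM<\infty$. By Jensen's inequality,
$$\mathbb EY_i^2\le\kappa^2s_i^2\ \text{ for all }i\quad\Longrightarrow\quad\mathbb E|\langle\xi,Y\rangle|^{1/2}\le\sqrt\kappa\,H.\tag{8}$$

Take an admissible $\Sigma$ and $G\sim N(0,\Sigma)$. Write $G=G'+G''$, where $G'_i$ is $G_i$ clipped to $[-4s_i,4s_i]$. When $s_i>0$, we have $|G_i''|\le G_i^2/(16s_i)$. Hence in all cases $\mathbb E(G_i'')^2\le3s_i^2/256\le s_i^2/81$.

The absolute moment of order $1/2$ of a standard normal variable is $2^{1/4}\Gamma(3/4)/\sqrt\pi>4/5$. Using (7) for $G'$ and (8) for $G''$, we get
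$$\tfrac45\,\mathbb E(\xi^\top\Sigma\xi)^{1/4}\le\mathbb E|\langle\xi,G\rangle|^{1/2}\le2M+H/3.$$
Taking the supremum gives $H\le5M$. Finally, $1-\cos t\le2|t|^{1/2}$, so (8) yields $\mathbb ED_\xi(V)\le2H\le10M$. ∎

*Upper bounds in Theorem 1.* By the minimax theorem,
$$2\omega_1(S)=\min_V\big\|\big(\sqrt{\mathbb EV_i^2}\big)_i\big\|_q,\tag{9}$$
where $V$ ranges over differences of random cross pairs. For (a), apply Proposition 1 and Lemma 1 to a minimizing $V$. This gives $c\le20\sqrt{2\omega_1/(c\epsilon)}$, and hence $\epsilon\le C\omega_1$.

For (b), take a balanced $\mu$ attaining $\omega_{\rm ad}$. Apply Proposition 2 and Lemma 1 with $V=X-X'$ and $s=\sqrt2\operatorname{sd}(\mu)$. ∎

### A.5 Building a classifier from measurements

A *probe* $Q$ is a one-round Gaussian scheme, specified by a random matrix $A$. Its affinity function is
$$a_Q(v)=\operatorname{Aff}(Q_u,Q_{u+v})=\mathbb Ee^{-\|Av\|_2^2/8}.$$

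We use the following balancing fact. *If a finite measure on $S$ has mass at least $r>0$ outside each label, then it dominates $r\mu'$ for some balanced $\mu'$.* If no label has more than half of the mass, simply normalize. Otherwise, first scale the heaviest label down to the combined mass of the others.

**Lemma 3.** *Let $\mathcal Q$ be a family of probes, and let $0<\kappa\le1$.*

1. *If $a_Q(x-x')\le1-\kappa$ for every cross pair, then $\lceil\kappa^{-1}\log(N/\alpha)\rceil$ independent copies of $Q$ admit a classifier with error $\alpha$.*
2. *Suppose that for every balanced $\mu$, some $Q\in\mathcal Q$ satisfies $\mathbb E_{X,X'\sim\mu}\,a_Q(X-X')\le1-\kappa$. Then a scheme that adaptively runs at most $C\kappa^{-1}\log N$ probes from $\mathcal Q$ has error $\alpha$.*
3. *If $a_Q(\delta)\ge1-h$ for every $Q\in\mathcal Q$, then any scheme that adaptively runs $T$ of these probes satisfies $\operatorname{TV}(K_u,K_{u+\delta})\le\sqrt{2Th}$ for every $u\in\mathbb R^d$.*

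*Proof.* Each probe draws its matrix from a fresh part of the seed. We regard that part as belonging to the probe's observation.

For claim 1, return the label of a most likely point of $S$. With $T$ copies, a given point with the wrong label is at least as likely as the true point with probability at most $(1-\kappa)^T\le\alpha/N$. A union bound finishes the argument.

For claim 3, we may assume $h\le1$. Integrating out the rounds from last to first shows that the affinity is at least $(1-h)^T\ge1-Th$. The bound on total variation follows.

For claim 2, the balanced distributions form a compact set. After replacing $\kappa$ by $\kappa/2$, we may therefore assume that $\mathcal Q$ is finite, which makes the choices below measurable.

If $X\sim\mu$ is observed through a probe with densities $q_x$, and $\bar q=\mathbb Eq_X$, then Jensen's inequality and Cauchy–Schwarz bound the mutual information by
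$$I(X;Z)\ge-2\log\int\sqrt{\bar q}\;\mathbb E\sqrt{q_X}\ge-\log\int\big(\mathbb E\sqrt{q_X}\big)^2\ge\mathbb E[1-a_Q(X-X')].\tag{10}$$

Fix a prior on $S$ and put $b=\alpha/3$. Call a round *active* if, before that round, no label has yet reached posterior mass $1-b$. In an active round, the posterior dominates $b\mu'$ for some balanced $\mu'$. Run the probe associated with $\mu'$. By (10), it gains at least $b^2\kappa/2$ units of conditional information. In inactive rounds, run any probe. The chain rule gives
$$\log N\ge\tfrac12Tb^2\kappa\,\Pr(\text{round }T\text{ is active}).$$
For $T=\lceil2\log N/(b^3\kappa)\rceil$, this probability is at most $b$. Output the first label that reaches posterior mass $1-b$, or an arbitrary label if none does. The error averaged over the prior is at most $2b$.

This holds for every prior. By the minimax theorem, the closed convex hull of the resulting error vectors in $[0,1]^S$ contains a vector whose entries are all at most $2b$. A finite mixture of these schemes therefore has error at most $3b=\alpha$ at every point. The choice of mixture component is recorded in the seed. ∎

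### A.6 The lower bounds in Theorem 1

For $w\in W_q$ and $\omega>0$, consider the two probes
$$A=\frac2\omega\operatorname{diag}(\sqrt w)\qquad\text{and}\qquad A=\frac2\omega\,G^\top\operatorname{diag}(\sqrt w),\quad G\sim N(0,I_d).$$
The first is diagonal, and the second has dimension one. With $t=|v|_w^2/\omega^2$, their affinities are $e^{-t/2}$ and $(1+t)^{-1/2}$. Both satisfy
$$1-t/2\le a_Q(v)\le(1+t)^{-1/2}.$$
By Lemma 3(3), any $T$ such probes satisfy
$$\operatorname{TV}(K_u,K_{u+\delta})\le\sqrt T\,\|\delta\|_q/\omega\qquad\text{for all }u,\delta.\tag{11}$$

For (a), take $\omega=\omega_1$ and a maximizing $w$. Every cross pair has $t\ge4$, so Lemma 3(1) applies with $\kappa=1/2$. By (11), the radius is at least $(\beta-\alpha)\omega_1/\sqrt T$ with $T\le C\log N$. Independent probes can be stacked into one round. Repeated copies of the diagonal probe are equivalent to one rescaled copy.

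For (b), take $\omega=\omega_{\rm ad}$ and let $\varphi(t)=1-(1+t)^{-1/2}$. By Lemma 3(2) and (11), it suffices to show that for every balanced $\mu$,
$$F:=\max_{w\in W_q}\mathbb E_{X,X'\sim\mu}\,\varphi\big(|X-X'|_w^2/\omega^2\big)\ge1/184.$$

Let $w$ be a maximizer. For $w'\in W_q$, write $t_{w'}=|X-X'|_{w'}^2/\omega^2$. First-order optimality and concavity of $\varphi$ give
$$\mathbb E[\varphi'(t_w)\,t_{w'}]\le\mathbb E[\varphi'(t_w)\,t_w]\le F.\tag{12}$$

We may assume $F\le1/16$. Since $\varphi(1)>1/4$, we have $\Pr(t_w>1)\le1/4$. Hence, for some $x_0$, the set $B=\{x\in S:|x-x_0|_w\le\omega\}$ has mass at least $3/4$. The restriction of $\mu$ to $B$ has mass at least $1/4$ outside each label, so it dominates $\mu'/4$ for some balanced $\mu'$.

On $B\times B$ we have $t_w\le4$, and thus $\varphi'(t_w)\ge1/23$. By (12),
$$F\ge\frac1{23\cdot16}\max_{w'\in W_q}\mathbb E_{X,X'\sim\mu'}\,t_{w'}=\frac{2\|\operatorname{sd}(\mu')\|_q^2}{368\,\omega^2}\ge\frac1{184}.\qquad∎$$

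### A.7 Proof of Proposition 3

We use the positive semidefinite case of Grothendieck's inequality (see Nesterov, 1998). For positive semidefinite $M$ and $\Sigma$, it states that
$$\operatorname{tr}(M\Sigma)\le\frac\pi2\max\{\delta^\top M\delta:\delta_i^2=\Sigma_{ii}\text{ for all }i\}.$$

Let $\mu$ attain $\omega_{\rm ad}$, with mean $\bar x$ and covariance $\Sigma$. Put $M=\sum_tA_t^\top A_t$. The chain rule for relative entropy gives
$$\mathbb E_{X\sim\mu}\operatorname{KL}(K_{\bar x}\,\|\,K_X)=\frac12\,\mathbb E_{\bar x}\operatorname{tr}(M\Sigma)\le\frac{\pi\,\omega_{\rm ad}^2}{4\sigma^2}.$$

If $Z\sim K_{\bar x}$ independently of $X$, the event $f(Z)\ne y(X)$ has probability at least $1/2$. If $Z\sim K_X$, it has probability at most $\alpha$. By data processing, the left side above is at least $-\frac12\log(4\alpha(1-\alpha))$.

Let $z=\Phi^{-1}(1-\alpha)$. The square $[-z,z]^2$ contains the disk of radius $z$. Comparing their Gaussian measures gives $(1-2\alpha)^2\ge1-e^{-z^2/2}$, that is, $4\alpha(1-\alpha)\le e^{-z^2/2}$. Hence $z^2/4\le\pi\omega_{\rm ad}^2/(4\sigma^2)$. ∎

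### A.8 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For a $\rho$-tame $\xi$, let $Q$ be the one-dimensional probe with $A=\xi^\top$. Considering $|t|\le2$ and $|t|>2$ separately shows that $1-e^{-t^2/8}\ge(1-\cos t)/6$. Therefore
$$1-a_Q(v)\ge D_\xi(v)/6.$$
Tameness gives
$$1-a_Q(\delta)=\int_0^\infty\frac s4e^{-s^2/8}\Pr\big(|\langle\xi,\delta\rangle|>s\big)\,ds\le\frac{\|\delta\|}\rho.$$

Take a scheme whose radius $\epsilon$ is at least half the relevant supremum. For (a), combine Proposition 1 with Lemma 3(1). For (b), combine Proposition 2 with Lemma 3(2). In both cases we obtain error $\alpha$ from $T\le C\log N$ one-dimensional probes with $\rho=c\epsilon$.

By Lemma 3(3), the new scheme is $\tau$-stable at radius $\tau^2\rho/(2T)$. In (a), take $\tau=\beta-\alpha$. ∎

*Proof of Corollary 1.* Let $\xi$ be the $\rho$-tame vector from Proposition 1, with $\rho=c\epsilon$. Inequality (7) holds for any norm, so $\rho\xi/4$ is admissible in the definition of $m=m(S)$. Since $1-\cos t\le2|t|^{1/2}$, we obtain $m\ge c\epsilon$.

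Conversely, choose an admissible $\xi_0$ such that $\psi(v)=\mathbb E|\langle\xi_0,v\rangle|^{1/2}$ is at least $\sqrt{m/2}$ on differences of cross pairs. The function $|t|^{1/2}$ is conditionally negative definite. By Schoenberg's theorem, $e^{-2\psi/\sqrt m}$ is positive definite, so it equals $1-D_\Xi$ for some $\Xi$.

We have $D_\Xi\ge1-e^{-\sqrt2}>3/4$ on differences of cross pairs, and $D_\Xi\le1/4$ on the ball of radius $m/64$. Lemma 2 with $L=16$ gives an $(m/1024)$-tame vector that separates every cross pair by at least $1/8$. The construction in the proof of Theorem 2(a) now applies. ∎

### A.9 Proofs of Proposition 4 and Corollary 2

*Proof of Proposition 4.* The uniform distribution on a closest cross pair shows that $\omega_{\rm ad}\le\gamma$.

Two independent samples from a balanced $\mu$ form a cross pair with probability at least $1/2$. If $w$ attains $\omega_1$, then
$$\|\operatorname{sd}(\mu)\|_q^2\ge\tfrac12\mathbb E|X-X'|_w^2\ge\omega_1^2.$$

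For the remaining inequality, let $V$ attain (9). Put $\Sigma=\mathbb EVV^\top$, $s_i=\sqrt{\Sigma_{ii}}$ and $Y=V^\top\Sigma^+V$, where $\Sigma^+$ is the pseudoinverse. Then $\mathbb EY=\operatorname{rank}\Sigma\le r$, and $V_i^2\le s_i^2Y$ almost surely. For $2<q<\infty$,
$$4\gamma^2\le\mathbb E\|V\|_q^2\le\mathbb E\Big[Y^{1-2/q}\Big(\sum_is_i^{q-2}V_i^2\Big)^{2/q}\Big]\le r^{1-2/q}\|s\|_q^2=4r^{1-2/q}\omega_1^2,$$
where the third inequality is Hölder's. For $q=2$, use $\mathbb E\|V\|_2^2=\|s\|_2^2$. For $q=\infty$, use $\|V\|_\infty^2\le\|s\|_\infty^2Y$. ∎

*Proof of Corollary 2.* The upper bound follows by restricting to finite subsets.

For the lower bound, put $\ell=\log(kB/\omega)$ and $r=c'\omega/\sqrt{k\ell}$ for a small constant $c'$. Then $\log(B/r)\le2\ell(1+\log(1/c'))$. The subset supplied by the hypothesis has statistic at least $\omega$. Apply Appendix A.6 to this subset with error $\alpha/2$, using $T\le Ck\log(B/r)$ probes.

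By (11), the transcript laws of any two inputs at distance at most $r$ are within total variation distance $Cc'\sqrt{1+\log(1/c')}$. Choose $c'$ so that this is at most $\min(\alpha/2,\tau)$, with $\tau=\beta-\alpha$ in case (a). The scheme then has error $\alpha$ on all of $S$ and is $\tau$-stable at radius $r$. ∎

## B Supplementary material for Section 4

*Proof of Proposition 5.* We count dimensions, in the manner of Farhi et al. (1999).

The Gilbert–Varshamov bound gives $S\subset\{-1,1\}^d$ with $N\ge2^{0.18d}$ and pairwise Hamming distances at least $d/4$. Give every point its own label. The constant weights $w_i=d^{2/q-1}$ show that $\omega_1\ge d^{1/q}/2$.

Consider a one-round scheme with an $(\alpha,\beta)$-certificate of radius $\epsilon>0$. Take $\chi_u$, $h_x$, $M$ and $\Xi$ from Appendix A.2, and use complex scalars. The $h_x$ are orthogonal, because the labels are distinct.

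Let $s=\epsilon d^{-1/q}$, let $\Delta$ be uniform on $[-s,s]^d$, and set $\bar\chi_x=\mathbb E\chi_{x+\Delta}$. Then $\|\bar\chi_x\|_{L_2}\le1$, and (4) gives $\langle h_x,\bar\chi_x\rangle\ge1/2$. By (3), the vectors $\bar\chi_x$ have the same Gram matrix as the random variables
$$F_x=\widehat\Delta(\Xi)\,e^{i\langle\Xi,x\rangle}.$$
The elementary inequality $(\sin t/t)^2\le(1+t^2/3)^{-1}$ gives
$$|\widehat\Delta(u)|\le\big(1+s^2\|u\|_2^2/3\big)^{-1/2}.$$

Put $\rho=8\sqrt M/s$ and $k=\lceil d/100\rceil$. Suppose for contradiction that $\rho\le\sqrt d/600$. Define
$$P_x=\widehat\Delta(\Xi)\,\mathbf 1\{\|\Xi\|_2\le\rho\}\sum_{j<k}\frac{(i\langle\Xi,x\rangle)^j}{j!}.$$
When $\|\Xi\|_2>\rho$, we have $|F_x-P_x|\le1/(4\sqrt M)$. Otherwise $|\langle\Xi,x\rangle|\le k/6$, and Taylor's theorem gives $|F_x-P_x|\le(k/6)^k/k!\le2^{-k}$. For large $d$, the error is at most $1/(4\sqrt M)$ in both cases.

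On $\{-1,1\}^d$, the map $x\mapsto P_x$ is a multilinear polynomial of degree less than $k$ with vector coefficients. Its values span a space of dimension at most $\sum_{j<k}\binom dj\le2^{0.09d}$. Project this space onto the span of the $F_x$, and transfer it isometrically to the span of the $\bar\chi_x$. We obtain an orthogonal projection $\Pi$ of rank at most $2^{0.09d}$ with
$$\|\bar\chi_x-\Pi\bar\chi_x\|_{L_2}\le\frac1{4\sqrt M}\qquad\text{for every }x\in S.$$

It follows that $\|\Pi h_x\|_{L_2}\ge|\langle h_x,\Pi\bar\chi_x\rangle|\ge1/4$. Since the $h_x$ are orthogonal and have squared norm at most $M$,
$$\frac N{16}\le\sum_{x\in S}\|\Pi h_x\|_{L_2}^2\le M\,2^{0.09d}.$$
This is false for large $d$. Hence $\rho>\sqrt d/600$, which gives $\epsilon\le4800\sqrt M\,d^{1/q-1/2}$. Since $\log N\le d$ and $\omega_1\ge d^{1/q}/2$, we conclude that $\epsilon\le C\omega_1/\sqrt{\log N}$. ∎
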